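\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\p}{\partial}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[Information loss of contrasts]{On information loss of contrasts in skewed stable linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much information is lost when a linear regression with $\al$-stable errors is fitted through a linear contrast of the residuals, the loss function being chosen optimally. First, we obtain the sharp efficiency bound for estimating equations that remove the skewness $\be$ by differencing or by any other linear symmetrization. It is worse than the Cram\'er--Rao bound exactly when $\be\ne0$. Second, for an arbitrary contrast we find a threshold in the stability index. Let $\kappa$ be the supremum of the real parts of the zeros of two Dirichlet polynomials formed from the coefficients. Nothing is lost if $\al\ge2\kappa$, whereas for each $\al<2\kappa$ information is lost at all but countably many $\be$. Third, for the noise parameters, we identify what moments of symmetrized and centered residuals cannot detect. At the Cauchy law they miss a positive fraction, about $3\times10^{-10}$, of the information on $\be$.
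\end{abstract}

\maketitle

\section{Introduction}

\subsection{Objective and background}

For $\al\in(0,2)$ and $\be\in[-1,1]$, write $S^0_\al(\be,1,0)$ for the stable law with characteristic function
\[
\vp(u)=\begin{cases}
\exp\{-|u|^\al-i\be\tan\frac{\pi\al}{2}\,(u-\sgn(u)|u|^\al)\} & (\al\ne1),\\
\exp\{-|u|-i\be\frac2\pi u\log|u|\} & (\al=1).
\end{cases}
\]
Unless stated otherwise, $|\be|<1$. The density $f$ is then smooth and positive, $f'/f$ and $f''/f$ are bounded, and
\begin{equation}\label{tail}
\lim_{x\to\pm\infty}|x|^{1+\al}f(x)=c_\al(1\pm\be),\qquad c_\al:=\frac{\Gamma(1+\al)}{\pi}\sin\frac{\pi\al}{2};
\end{equation}
see \cite[Chapter 2]{Zol86}. The observations are
\begin{equation}\label{model}
Y_j=m+X_j\cdot\mu+\sigma\ep_j,\qquad \ep_1,\dots,\ep_n\sim\text{i.i.d. }S^0_\al(\be,1,0),
\end{equation}
with non-random $X_j\in\R^q$ and an unknown intercept $m$. The true value of $\mu$ is $\mu_0$, and we choose units so that the true value of $\sigma$ is $1$. Put $s:=-f'/f$ and $I:=E[s(\ep_1)^2]$.

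By a \emph{contrast} we mean a vector $a=(a_1,\dots,a_k)$ of non-zero real numbers with sum zero. The procedure of Kawamo and Masuda \cite{KM24} is built on two of them,
\[
a_S=(1,-1),\qquad a_C=(1,1,-2).
\]
The first makes the noise symmetric and yields their Cauchy quasi-maximum likelihood estimator (CQMLE) of $\mu$. Both are then applied to the residuals to estimate $(\al,\be,\sigma)$ by moments. These transformations also appear in \cite{Kur01}, and have since been used for Ornstein--Uhlenbeck processes \cite{KM26}.

We ask what the choice of contrast costs. Fix $a$ and optimize everything else: allow any smooth loss, and use all $k$-tuples of observations. Can the Cram\'er--Rao bound then be approached? One might expect so, because the differences jointly determine the sample up to a shift. However, an $M$-estimator looks at the transformed residuals one at a time, and the answer depends on $a$, $\al$ and $\be$, as Table \ref{tab} illustrates.

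\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\hline
Contrast $a$ & $\kappa(a)$ & Information on $\mu$ is lost\\
\hline\hline
$(1,-1)$ & $\infty$ & if and only if $\be\ne0$\\
$(1,1,-2)$ & $0$ & never\\
$(2,1,-1,-1,-1)$ & $1$ & for every $\al$ ${}^{*}$\\
$(3,1,-1,-1,-1,-1)$ & $\log_3(5/3)$ & if and only if $\al<0.9299\ldots$ ${}^{*}$\\
\hline
\end{tabular}
\smallskip
\caption{Consequences of Theorems \ref{thm:sym} and \ref{thm:threshold}; $\kappa(a)$ is defined in \eqref{kappa}. A star means that, for each $\al$, the loss is asserted for all but countably many $\be$.}
\label{tab}
\end{table}

Efficient estimators of $\mu$ are available by other routes: maximum likelihood \cite{NO13}, one-step rank methods \cite{HSVV13} and adaptive estimation \cite{Bic82}. Estimators exploiting the symmetry of pairwise differences were developed by Honor\'e and Powell \cite{HP94}. The closest work in spirit is that of Feng, Kao, Xu and Samworth \cite{FKXS24}, who find the best efficiency of convex losses of single residuals by projecting the score. Here convexity is not required, and the restriction comes from the contrast. Zhang \cite{Zha26} observes that two periods of a fixed-effects panel lose the sign of the skewness and that a third restores it. That loss is caused by having one intercept per unit, whereas \eqref{model} has a single intercept.

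Our use of exponential polynomials follows Linnik's theory of identically distributed linear forms \cite[Chapter 2]{KLR73}, and the projection argument for estimating functions is the classical one originating in \cite{God60}. To our knowledge, neither the loss from symmetrizing stable noise nor the threshold in $\al$ has been obtained before.

\subsection{Outline and summary}

In Section \ref{sec:sym} we determine the best information $J_a$ on $\mu$ available from a contrast $a$. We show that $J_{a_S}$ bounds every linear symmetrization, that $J_{a_S}<I$ whenever $\be\neq0$, and that $J_{a_S}/I=1-2\be^2/\pi^2+O(|\be|^3)$ for $\al=1$. Section \ref{sec:threshold} contains the main result, the threshold $\al=2\kappa(a)$ for every contrast, including the critical case. Section \ref{sec:moment} treats the noise parameters, and Section \ref{sec:num} gives numerical values. Our bounds are suprema over losses that may depend on the noise law; we do not discuss how to choose the loss from the data.

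We write $\jx:=1+|x|$ and $\hat g(u):=\int e^{iux}g(x)dx$, and $\lesssim$ denotes an inequality up to a constant factor. The space $L^2_0$ consists of the real $h\in L^2(f)$ with $E[h(\ep_1)]=0$; its inner product is $(g,h):=\int ghf$ and its norm is $\|\cdot\|$. We extend $(\cdot,\cdot)$ bilinearly to complex functions. Finally, $C^2_b$ is the set of real $C^2$ functions that are bounded together with their first two derivatives.

\section{Efficiency bound for the regression coefficient}\label{sec:sym}

Let $\tilde X_j:=X_j-n^{-1}\sum_{j'\le n}X_{j'}$ and $V_n:=n^{-1}\sum_{j\le n}\tilde X_j\tilde X_j^\top$. The Cram\'er--Rao bound for $\mu$ in \eqref{model} is $(nIV_n)^{-1}$.

\begin{assump}\label{ass}
The sequence $(X_j)$ is bounded, and $V_n$ converges to a positive definite matrix $V$.
\end{assump}

For a tuple $\bj=(j_1,\dots,j_k)$ of distinct indices in $\{1,\dots,n\}$, put $Y^a_\bj:=\sum_l a_lY_{j_l}$, and define $X^a_\bj$ and $\ep^a_\bj$ likewise. Let $\ep^a:=\sum_l a_l\ep_l$, and let $\Ave$ denote the average over all $\bj$. Minimizing $\Ave\rho(Y^a_\bj-X^a_\bj\cdot\mu)$ for a loss $\rho$ with $\rho'=\psi\in C_b^2$ leads to the equation
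\begin{equation}\label{U}
U_n(\mu):=\Ave X^a_\bj\,\psi(Y^a_\bj-X^a_\bj\cdot\mu)=0.
\end{equation}
Since $\Ave X^a_\bj=0$, this equation is unbiased even if $\ep^a$ is not symmetric. Define
\[
T_a\psi(x):=\sum_{l=1}^k a_lE[\psi(\ep^a)\mid\ep_l=x].
\]
Let $H_a$ be the closure of $T_aC_b^2$ in $L^2_0$, let $\Pi_a$ be the orthogonal projection onto $H_a$, and set
\[
J_a:=\|\Pi_as\|^2\le I.
\]
Equality holds if and only if $s\in H_a$. The next lemma shows that $J_a/I$ is the best efficiency obtainable from $a$.

\begin{lem}\label{lem:AN}
Let Assumption \ref{ass} hold, and let $\psi\in C_b^2$ satisfy $(T_a\psi,s)\ne0$. There is a consistent sequence $\hat\mu_n$ that solves \eqref{U} with probability tending to one, and every such sequence satisfies
\[
\sqrt n(\hat\mu_n-\mu_0)\xrightarrow{\mathcal L}N\big(0,\{J_a(\psi)V\}^{-1}\big),\qquad J_a(\psi):=\frac{(T_a\psi,s)^2}{\|T_a\psi\|^2}.
\]
Moreover, $\sup_\psi J_a(\psi)=J_a$.
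\end{lem}

\begin{proof}
Split $\psi(\ep^a_\bj)$ into its mean, its $k$ first-order Hoeffding projections and a remainder. Two remainders are uncorrelated unless their tuples share at least two indices, which happens for a fraction $O(n^{-2})$ of the pairs of tuples. The average of $X^a_\bj$ over the tuples with $j_l=j$ is $\frac{n}{n-1}a_l\tilde X_j$. Hence
\[
U_n(\mu_0)=\frac1{n-1}\sum_{j=1}^n\tilde X_j\,T_a\psi(\ep_j)+O_{L^2}(n^{-1}),
\]
and $\sqrt nU_n(\mu_0)\xrightarrow{\mathcal L}N(0,\|T_a\psi\|^2V)$.

Integration by parts gives $(T_a\psi,s)=|a|^2E[\psi'(\ep^a)]$, and we have $\Ave X^a_\bj(X^a_\bj)^\top=\frac n{n-1}|a|^2V_n$. The entries of $\p_\mu U_n(\mu_0)$ have variance $O(n^{-1})$, so $-\p_\mu U_n(\mu_0)\to\Gamma:=(T_a\psi,s)V$ in probability. Also, $\p_\mu^2U_n$ is bounded by a non-random constant. Thus, with probability tending to one, $\mu\mapsto\mu+\Gamma^{-1}U_n(\mu)$ is a contraction of any sufficiently small fixed ball around $\mu_0$. This gives a consistent root, and Taylor's formula gives the limit law. The last assertion follows from the Cauchy--Schwarz inequality and the definition of $H_a$.
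\end{proof}

For a real or complex $h\in L^2(f)$ with mean zero, define the continuous function
\[
r_h:=\widehat{hf}/\vp .
\]
By independence, for $c\in\R^n$ and $\ep=(\ep_1,\dots,\ep_n)$,
\begin{equation}\label{key}
E[h(\ep_j)e^{iu\,c\cdot\ep}]=r_h(c_ju)\,E[e^{iu\,c\cdot\ep}].
\end{equation}

\begin{lem}\label{lem:null}
Such an $h$ is orthogonal to $H_a$ if and only if
\begin{equation}\label{FE}
\sum_{l=1}^k a_l\,r_h(a_lu)=0\qquad(u\in\R).
\end{equation}
In particular, $h\perp H_{a_S}$ if and only if $r_h$ is even.
\end{lem}

\begin{proof}
The number $(T_a\psi,h)$ is the integral of $\psi$ against the finite measure $B\mapsto\sum_la_lE[h(\ep_l)1_B(\ep^a)]$. It is zero for all $\psi$ if and only if the Fourier transform of this measure vanishes. By \eqref{key}, that transform is the left side of \eqref{FE} times $\prod_l\vp(a_lu)\ne0$.
\end{proof}

We now allow a much wider use of symmetry. Call a finite sum
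\begin{equation}\label{Psi}
\Psi_n(\mu)=\sum_\nu W_\nu\,\psi_\nu\Big(\sum_{j=1}^nc_{\nu j}(Y_j-X_j\cdot\mu)\Big)
\end{equation}
a \emph{symmetrized estimating function} if each $W_\nu\in\R^q$ is non-random, each $\psi_\nu\in C_b^2$ is odd, $\sum_jc_{\nu j}=0$, and $c_\nu\cdot\ep$ is symmetric about zero. All these ingredients may depend on $n$, on the design and on the true $(\al,\be)$. The quasi-score of the CQMLE is of this form, with consecutive differences and $\psi_\nu(x)=2x/(1+x^2)$. Write $J_S:=J_{a_S}$.

\begin{thm}\label{thm:sym}
Let $\al\in(0,2)$ and $|\be|<1$.
\begin{enumerate}
\item Let $\Psi_n$ be a symmetrized estimating function, and put $\Gamma_n:=-E[\p_\mu\Psi_n(\mu_0)]$ and $\Sigma_n:=\Var\Psi_n(\mu_0)$. If $\Gamma_n$ is invertible, then
\[
\Gamma_n^{-1}\Sigma_n(\Gamma_n^{-1})^\top\ge(nJ_SV_n)^{-1}.
\]
Under Assumption \ref{ass}, the constant $J_S$ is asymptotically sharp.
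\item We have $J_S<I$ if and only if $\be\ne0$.
\item For $\al=1$, we have $J_S/I=1-2\be^2/\pi^2+O(|\be|^3)$ as $\be\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Integration by parts and $\sum_jc_{\nu j}=0$ give
\[
\Gamma_n=E\Big[\Psi_n(\mu_0)\sum_j\tilde X_j^\top s(\ep_j)\Big].
\]
Let $h:=s-\Pi_{a_S}s$, so that $r_h$ is even. By \eqref{key}, the measure $B\mapsto E[h(\ep_j)1_B(c_\nu\cdot\ep)]$ has an even Fourier transform. It therefore annihilates the odd function $\psi_\nu$. Consequently $\Gamma_n=E[\Psi_n(\mu_0)S_n^\top]$, where $S_n:=\sum_j\tilde X_j\,\Pi_{a_S}s(\ep_j)$ has covariance $nJ_SV_n$. The matrix Cauchy--Schwarz inequality gives the bound. For sharpness, note that $T_{a_S}$ annihilates even functions. The supremum in Lemma \ref{lem:AN} can thus be taken over odd $\psi$, for which \eqref{U} is of the form \eqref{Psi}.

\medskip
(2) If $\be=0$ and $r_h$ is even, then $h$ is even and hence orthogonal to the odd function $s$. So $J_S=I$.

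For general $\be$, consider the bounded functions
\[
h_t(x):=\frac{f(x+t)+f(x-t)}{f(x)}-2.
\]
Since $r_{h_t}(u)=2\cos(tu)-2$, they are orthogonal to $H_{a_S}$. The difference of Kullback--Leibler divergences
\[
\Delta(t):=E\Big[\log\frac{f(\ep_1+t)}{f(\ep_1-t)}\Big]
\]
satisfies $\Delta(0)=0$ and $\Delta'(t)=-E[s(\ep_1+t)+s(\ep_1-t)]=-(s,h_t)$. Hence $J_S=I$ forces $\Delta\equiv0$. On the other hand, \eqref{tail} shows that $|\log\{f(x+t)/f(x-t)\}|\lesssim1+\log\jx$ uniformly in $t$. By dominated convergence,
\[
\lim_{t\to\infty}\Delta(t)=\log\frac{1+\be}{1-\be},
\]
which vanishes only for $\be=0$.

\medskip
(3) Put $\delta:=-2\be/\pi$, so that $\vp(u)=e^{-|u|+i\delta u\log|u|}$. Let $f_0$ be the Cauchy density and $s_0(x)=2x/(1+x^2)$ its score. The inverse Fourier transform of $iu\log|u|\,e^{-|u|}$ is $\pi^{-1}\int_0^\infty u\log u\,e^{-u}\sin(ux)du$. Two integrations by parts show that it equals $f_0\ell$, where
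\[
\ell(x):=\int_0^\infty(2\log u+2-u^{-1})e^{-u}\sin(ux)\,du .
\]
The functions $\ell,\ell',\ell''$ are bounded; the term $-u^{-1}$ contributes $-\arctan x$. Next, $\delta^{-2}\{\vp(u)-e^{-|u|}(1+i\delta u\log|u|)\}$ and its products with $u$ and $u^2$ stay bounded in the class $\mathcal S_1$ of Lemma \ref{lem:F} below. Thus $f=f_0(1+\delta\ell+\delta^2e_\delta)$ with $e_\delta,e_\delta',e_\delta''$ uniformly bounded. Uniformly in $x$, therefore,
\[
s=s_0-\delta\ell'+O(\delta^2),\qquad f''/f=f_0''/f_0+O(|\delta|).
\]
The uniformly convergent integral
\[
g(x):=\int_0^\infty T_{a_S}[\sin(u\,\cdot)](x)\,du=2\int_0^\infty e^{-u}\sin(ux-\delta u\log u)\,du
\]
belongs to $H_{a_S}$, and $g(x)=s_0(x)-2\delta\int_0^\infty u\log u\,e^{-u}\cos(ux)du+O(\delta^2)$ uniformly. The logarithms cancel in $s-g$, and
\[
\int_0^\infty(1-2u)e^{-u}\cos(ux)\,du=\frac{3x^2-1}{(1+x^2)^2}=\frac{f_0''(x)}{2f_0(x)}.
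\]
We conclude that, uniformly in $x$,
\[
s=g+\frac\delta2\,\frac{f''}{f}+O(\delta^2).
\]
Here $f''/f\perp H_{a_S}$, since $r_{f''/f}(u)=-u^2$. With $x=\tan\theta$ we have $f_0''/f_0=-\cos2\theta-\cos4\theta$, whose norm in $L^2(f_0)$ is $1$. So $I-J_S=\delta^2/4+O(|\delta|^3)$, while $I=1/2+O(|\delta|)$.
\end{proof}

We used the following standard estimate, which is needed again in the next section.

\begin{lem}\label{lem:F}
For $\gamma>0$, let $\mathcal S_\gamma$ be the space of $\chi\in C^\infty(\R\setminus\{0\})$ for which all the seminorms $\sup_u|u|^{j-\gamma}\langle u\rangle^N|\chi^{(j)}(u)|$, $j,N\ge0$, are finite. The inverse Fourier transform of $\chi$ is $O(\jx^{-1-\gamma})$, uniformly over bounded subsets of $\mathcal S_\gamma$.
\end{lem}

\begin{proof}
The case $|x|\le1$ is clear. Otherwise, split $\chi$ with a smooth cutoff at scale $1/|x|$. The inner part has $L^1$-norm $O(|x|^{-1-\gamma})$. Integrating the outer part by parts $j>\gamma+1$ times bounds its contribution by a multiple of $|x|^{-j}\int_{1/|x|}^\infty u^{\gamma-j}du\lesssim|x|^{-1-\gamma}$.
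\end{proof}

\begin{rem}\label{rem:general}
Lemmas \ref{lem:AN} and \ref{lem:null} and Theorem \ref{thm:sym}(1) use only that $f$ has finite Fisher information and that $\vp$ has no zeros. Also, $J_a/I$ is unchanged when the noise is shifted, rescaled or reflected.
\end{rem}

\section{Threshold in the stability index}\label{sec:threshold}

For a contrast $a$ and $z\in\mathbb C$, let
\[
D_+(z):=\sum_{l=1}^ka_l|a_l|^z,\qquad D_-(z):=\sum_{l=1}^k|a_l|^{1+z},
\]
and
\begin{equation}\label{kappa}
\kappa(a):=\sup\{\re z:\ D_+(z)D_-(z)=0\}.
\end{equation}
Since $D_+(0)=0$, we have $\kappa(a)\in[0,\infty]$. The link with \eqref{FE} is that $r_z^+(u):=|u|^z$ and $r^-_z(u):=\sgn(u)|u|^z$ satisfy
\begin{equation}\label{eigen}
\sum_la_l\,r_z^\pm(a_lu)=D_\pm(z)\,r_z^\pm(u).
\end{equation}

\begin{thm}\label{thm:threshold}
Let $a$ be any contrast and let $\al\in(0,2)$.
\begin{enumerate}
\item If $\al\ge2\kappa(a)$, then $H_a=L^2_0$, and so $J_a=I$, for every $\be\in(-1,1)$.
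\item If $\al<2\kappa(a)$, then $J_a<I$ for all but countably many $\be\in(-1,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $h\in L^2_0$ be orthogonal to $H_a$. We first show that
\begin{equation}\label{L2}
\int|\widehat{hf}(u)|^2|u|^{-1-\al}du<\infty.
\end{equation}
The function $F(x):=|h(x)|\sqrt{|x|f(x)}$ belongs to $L^2(dx/|x|)$. Since $\int hf=0$ and $f(x)\lesssim|x|^{-1-\al}$,
\[
|u|^{-\al/2}|\widehat{hf}(u)|\lesssim\int F(x)\,\frac{\min(1,|ux|)}{|ux|^{\al/2}}\,\frac{dx}{|x|}.
\]
The kernel $\min(1,|y|)|y|^{-\al/2}$ is in $L^1(dy/|y|)$ because $0<\al<2$. Young's inequality on the multiplicative group gives \eqref{L2}.

Fix a sign. As $\kappa(a)<\infty$, collecting equal moduli gives $D_\pm(z)=\sum_{\nu=0}^Nd_\nu b_\nu^z$ with $b_0>\dots>b_N>0$ and $d_0\neq0$. Put $\tau_\nu:=\log(b_0/b_\nu)$. For $u_0>0$, define
\[
R(t):=e^{\al t/2}\{r_h(u_0e^{-t})\pm r_h(-u_0e^{-t})\},\qquad t>0.
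\]
Since $1/\vp$ is locally bounded, \eqref{L2} shows that $R\in L^2(0,\infty)$. Adding or subtracting the equations \eqref{FE} at $u$ and $-u$, we obtain
\[
\sum_\nu d_\nu e^{-\al\tau_\nu/2}R(t+\tau_\nu)=0\qquad(t>0).
\]
So $R$ annihilates the range of the operator $v\mapsto\sum_\nu d_\nu e^{-\al\tau_\nu/2}v(\cdot-\tau_\nu)$ on $L^2(0,\infty)$, where $v$ is extended by zero. The Laplace transform turns this operator into multiplication by
\[
G(\zeta):=\sum_\nu d_\nu e^{-\tau_\nu(\al/2+\zeta)}=b_0^{-\al/2-\zeta}D_\pm(\al/2+\zeta)
\]
on the Hardy space $H^2$ of the half-plane $\re\zeta>0$.

The bounded function $G$ is outer. Indeed, it has no zeros in the open half-plane, because $\kappa(a)\le\al/2$. It is entire, so its singular measure has no mass on the imaginary axis. It tends to $d_0\ne0$ as $\zeta\to+\infty$, so it has no inner factor $e^{-c\zeta}$ with $c>0$. By Beurling's theorem, multiplication by a bounded outer function has dense range in $H^2$; see \cite[Chapter II]{Gar81} for these facts. Hence $R=0$. As $u_0$ and the sign were arbitrary, $r_h=0$ and $h=0$.

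\medskip
(2) For one of the signs, $D_\pm$ has a zero $z$ with $\gamma:=\re z>\al/2$. We may take $z$ non-real. This is clear if $D_\pm\equiv0$. Otherwise, Dirichlet's approximation theorem gives $t_n\to\infty$ with $|a_l|^{it_n}\to1$ for all $l$. Then $D_\pm(\cdot+it_n)\to D_\pm$ locally uniformly, and Hurwitz's theorem gives zeros of the form $z+it_n+o(1)$.

Let $p_0$ be the density of $S^0_\al(1,1,0)$, translated when $\al<1$ so that its support is $[0,\infty)$. Define $p_\eta$ and $k_\eta$ by
\begin{equation}\label{peta}
\hat p_\eta(u)=\hat p_0(u)e^{-\eta|u|^\al},\qquad\hat k_\eta=r_z^\pm\,\hat p_\eta .
\end{equation}
For $\eta>0$, $p_\eta$ is a stable density with index $\al$ and skewness $\be=1/(1+\eta)$. By Remark \ref{rem:general}, we may compute $J_a/I$ at $\pm\be$ with $p_\eta$ in place of $f$.

Lemma \ref{lem:F} gives $|k_\eta|\lesssim\jx^{-1-\gamma}$. As $2\gamma>\al$, the function $h:=k_\eta/p_\eta$ lies in $L^2(p_\eta)$. It has mean zero and $r_h=r_z^\pm$, so it is orthogonal to $H_a$ by \eqref{eigen} and Lemma \ref{lem:null}. Its inner product with the score $-p_\eta'/p_\eta$ is
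\begin{equation}\label{M}
M(\eta):=\int k_\eta'(x)\log p_\eta(x)\,dx .
\end{equation}
Thus $J_a<I$ whenever $M(\eta)\ne0$. By Lemma \ref{lem:M} below, $M$ has at most countably many zeros.
\end{proof}

The integral \eqref{M} has no evident closed form. We show that it is non-constant by letting the law become totally skewed. We use the following facts on $p_0$ from \cite[Section 2.5]{Zol86} and \cite[Remark 14.18]{Sat99}.
\begin{itemize}
\item As $x\to\infty$, $p_0(x)\sim2c_\al x^{-1-\al}$.
\item If $\al<1$, then $p_0$ is positive exactly on $(0,\infty)$.
\item If $\al\ge1$, then $p_0$ is everywhere positive and, for some $c>0$, as $y\to\infty$,
\begin{equation}\label{light}
-\log p_0(-y)\sim\Lambda(y):=\begin{cases}c\,y^{\al/(\al-1)}&(\al>1),\\ c\,e^{\pi y/2}&(\al=1).\end{cases}
\end{equation}
\end{itemize}

\begin{lem}\label{lem:M}
Let $z\notin\R$ and $\gamma=\re z>0$. For either sign in \eqref{peta}, the function $M$ is analytic and non-constant on $(0,\infty)$.
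\end{lem}

\begin{proof}
\emph{Step 1: analyticity.} Formula \eqref{peta} defines $p_\eta(x)$ and $k_\eta(x)$ as holomorphic functions on $\re\eta>-1$. Each $(u\p_u)^j\hat p_\eta$ is bounded near $u=0$ and rapidly decreasing. Lemma \ref{lem:F} therefore gives, locally uniformly in $\eta$,
\begin{equation}\label{bounds}
|\p_\eta p_\eta|+|\p_\eta^2p_\eta|\lesssim\jx^{-1-\al},\qquad|k_\eta'|+|\p_\eta k_\eta'|\lesssim\jx^{-2-\gamma}.
\end{equation}
Fix $\eta_1>0$. Since $p_{\eta_1}\gtrsim\jx^{-1-\al}$, we have $\sup_x|p_\eta/p_{\eta_1}-1|<1/2$ for complex $\eta$ near $\eta_1$. There $\log p_\eta$ is holomorphic in $\eta$ and is $O(1+\log\jx)$. Hence $M$ is holomorphic near $\eta_1$ and can be differentiated under the integral sign.

\medskip
\emph{Step 2: left tails at $\eta=0$.} For $\re\zeta>0$, the inverse Fourier transform of $r_\zeta^\pm(u)e^{-|u|}$ is
\[
\frac{\Gamma(1+\zeta)}{2\pi}\{(1+ix)^{-1-\zeta}\pm(1-ix)^{-1-\zeta}\}.
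\]
As $x\to-\infty$, this is $\{A_\pm(\zeta)+o(1)\}|x|^{-1-\zeta}$, where
\[
A_\pm(\zeta):=\frac{\Gamma(1+\zeta)}{2\pi}\{e^{i\pi(1+\zeta)/2}\pm e^{-i\pi(1+\zeta)/2}\}.
\]
The function $r^\pm_\zeta(u)\{\hat p_0(u)-e^{-|u|}\}$ belongs to $\mathcal S_{\re\zeta+\al/2}$, and its product with $u$ belongs to $\mathcal S_{\re\zeta+1+\al/2}$. So replacing $e^{-|u|}$ by $\hat p_0$ changes neither this asymptotic formula nor the one for the $x$-derivative. Put $A:=A_\pm(z)$, which is non-zero because $z\notin\R$. Put also $\dot p:=\p_\eta p_\eta|_{\eta=0}$, whose Fourier transform is $-r_\al^+\hat p_0$. Since $-A_+(\al)=c_\al$, we obtain
\begin{equation}\label{left}
k_0'(x)\sim(1+z)A|x|^{-2-z},\qquad\dot p(x)\sim c_\al|x|^{-1-\al}\qquad(x\to-\infty).
\end{equation}

\medskip
\emph{Step 3: the derivative for small $\eta$.} There is an $x_*$ such that
\[
\dot p\gtrsim\jx^{-1-\al}\ \text{ on }(-\infty,x_*],\qquad p_0\gtrsim\jx^{-1-\al}\ \text{ on }[x_*,\infty).
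\]
For $\al\ge1$, take $x_*$ very negative and use \eqref{left}. For $\al<1$ and $x\le0$, the integral form of the fractional Laplacian gives $\dot p(x)=c_\al\int p_0(y)|x-y|^{-1-\al}dy>0$. By continuity and \eqref{left}, a small $x_*>0$ then works.

By \eqref{bounds}, $p_\eta=p_0+\eta\dot p+O(\eta^2\jx^{-1-\al})$. Hence, for small $\eta>0$,
\[
p_\eta\gtrsim p_0+\eta\jx^{-1-\al},\qquad p_\eta-\eta\p_\eta p_\eta=p_0+O(\eta^2\jx^{-1-\al}).
\]
Put $w_\eta:=\eta\,\p_\eta p_\eta/p_\eta$ and $Q(x):=\jx^{1+\al}p_0(x)$. It follows that
\begin{equation}\label{w}
|w_\eta|\lesssim\frac{\eta}{\eta+Q},\qquad|1-w_\eta|\lesssim\frac Q\eta+\eta,
\end{equation}
and that $|\log p_\eta|\lesssim\log(1/\eta)+\log\jx$. Differentiating \eqref{M} and using \eqref{bounds}, we get
\begin{equation}\label{Mprime}
\eta M'(\eta)=\int k_0'w_\eta\,dx+O(\eta\log(1/\eta))\qquad(\eta\downarrow0).
\end{equation}

\medskip
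\emph{Step 4: the case $\al<1$.} By \eqref{w}, $w_\eta$ converges boundedly to $1_{(-\infty,0]}$, so $\eta M'(\eta)\to k_0(0)$. Here $\hat p_0(u)=\exp\{-|u|^\al e^{-i\sgn(u)\pi\al/2}/\cos(\pi\al/2)\}$, and a gamma integral gives
\[
k_0(0)=\frac1{2\pi}\int r_z^\pm\hat p_0\,du=\frac{\Gamma((1+z)/\al)}{\al\,\Gamma(1+z)}\Big(\cos\frac{\pi\al}2\Big)^{(1+z)/\al}A\ne0.
\]

\medskip
\emph{Step 5: the case $\al\ge1$.} Define $y_\eta$ by $\Lambda(y_\eta)=\log(1/\eta)$. Then $y_\eta\to\infty$ and $y_\eta\lesssim\log(1/\eta)$. As $y\to\infty$, the ratio $\Lambda(ty)/\Lambda(y)$ has a limit in $[0,1)$ if $0<t<1$, and a limit in $(1,\infty]$ if $t>1$. Together with \eqref{light} and \eqref{w}, this has two consequences.
\begin{itemize}
\item For $0<t<1$ there is $c(t)>0$ such that $Q\ge\eta^{1-c(t)}$ on $[-ty_\eta,\infty)$ for small $\eta$. So $|w_\eta|\lesssim\eta^{c(t)}$ there.
\item For $t>1$ we have $Q(-ty_\eta)/\eta\to0$. So $w_\eta(-ty_\eta)\to1$.
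\end{itemize}
Multiply \eqref{Mprime} by $y_\eta^{1+z}$. The error term and the integral over $x\ge-y_\eta/2$ tend to zero. In the remaining integral substitute $x=-ty_\eta$. By \eqref{bounds} and \eqref{w}, the integrand is then $O(t^{-2-\gamma})$ on $t>1/2$. Dominated convergence and \eqref{left} give
\[
y_\eta^{1+z}\,\eta M'(\eta)\to(1+z)A\int_1^\infty t^{-2-z}dt=A\ne0.
\]
In both cases $M'(\eta)\ne0$ for all small $\eta>0$.
\end{proof}

\begin{rem}
The values of $\kappa$ in Table \ref{tab} are obtained as follows.
\begin{enumerate}
\item If $a$ is a permutation of $-a$, then $D_+\equiv0$ and $\kappa(a)=\infty$.
\item Suppose that $k\ge3$ and $a_k$ is the only negative entry. Then $|a_k|^{1+x}>\sum_{l<k}a_l^{1+x}$ for all $x>0$, so $\kappa(a)=0$.
\item For an integer $b\ge2$, let $a=(b,1,-1,\dots,-1)$ with $b+1$ entries equal to $-1$. Then $D_+(z)=b^{1+z}-b$ and $D_-(z)=b^{1+z}+b+2$, so $\kappa(a)=\log_b(1+2/b)$.
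\end{enumerate}
\end{rem}

\begin{rem}
The exceptional set in Theorem \ref{thm:threshold}(2) cannot be dropped: for $a_S$ it equals $\{0\}$, by Theorem \ref{thm:sym}. We have not determined it for a general contrast.
\end{rem}

\section{Method of moments based on contrasts}\label{sec:moment}

We turn to $\vartheta=(\al,\be,\sigma)$, under Assumption \ref{ass}. Let $\dot\ell=(\dot\ell_\al,\dot\ell_\be,\dot\ell_\sigma)$ be the score of the law of $\sigma\ep_1$; its components belong to $L^2_0$ (see \cite{Mat21}). Since $m$ is unknown, the efficient information matrix $\mathcal I$ is the Gram matrix of the projection of $\dot\ell$ onto $s^\perp$.

Let $\hat\mu_n$ be $\sqrt n$-consistent, and put $\hat\ep_j:=Y_j-X_j\cdot\hat\mu_n$. For a finite family $\cA$ of contrasts and functions $\psi_a\in C_b^2$, consider
\[
Z_n:=\sum_{a\in\cA}\Ave\psi_a(\hat\ep^a_\bj),\qquad Z(\vartheta):=\sum_{a\in\cA}E_\vartheta[\psi_a(\sigma\ep^a)].
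\]
The vector $\Ave\psi_a'(\ep^a_\bj)X^a_\bj$ has mean zero and variance $O(n^{-1})$. So replacing the residuals by the errors changes $Z_n$ by $O_p(n^{-1})$. As in Lemma \ref{lem:AN}, we get $\sqrt n\{Z_n-Z(\vartheta)\}=n^{-1/2}\sum_jg(\ep_j)+o_p(1)$, where
\[
g(x):=\sum_{a\in\cA}\sum_l\big\{E[\psi_a(\ep^a)\mid\ep_l=x]-E[\psi_a(\ep^a)]\big\}.
\]
Moreover, $\p_\vartheta Z=(g,\dot\ell)$.

Let $K_\cA$ be the closure of the space of these $g$, and let $\mathcal J_\cA$ be the Gram matrix of the projection of $\dot\ell$ onto $K_\cA$. Suppose that three such statistics, with non-singular Jacobian, are matched to their means. By the delta method and the Cauchy--Schwarz inequality, the consistent solution has asymptotic covariance at least $\mathcal J_\cA^{-1}$. This bound is approached as the three functions $g$ approach the projection of $\dot\ell$.

\begin{thm}\label{thm:moment}
Let $\cA=\{a_S,a_C\}$.
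\begin{enumerate}
\item A function $h\in L^2_0$ is orthogonal to $K_\cA$ if and only if $r_h=iR$, where $R$ is real and odd and $R(2u)=2R(u)$.
\item If $\be=0$, then $\mathcal J_\cA$ and $\mathcal I$ can differ only in the $(\be,\be)$ entry. If also $\al=1$, then $\mathcal I_{\be\be}=1/3$ and
\begin{equation}\label{loss}
1-\frac{(\mathcal J_\cA)_{\be\be}}{\mathcal I_{\be\be}}=\frac6{\pi^2}\Var\big(E[\log W\mid T]\big)>0,
\end{equation}
where $W$ is standard exponential and $T$ is the fractional part of $\log_2W$.
\item For $\cA'=\cA\cup\{(1,1,1,-3)\}$, we have $\mathcal J_{\cA'}=\mathcal I$ for all $\al\in(0,2)$ and $|\be|<1$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By the proof of Lemma \ref{lem:null}, $h\perp K_\cA$ if and only if $\sum_lr_h(a_lu)\equiv0$ for every $a\in\cA$. For $a_S$ this says that $r_h$ is odd. As $r_h(-u)=\overline{r_h(u)}$, it is then purely imaginary. For $a_C$ the condition becomes $2R(u)-R(2u)=0$.

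\medskip
(2) Let $\be=0$. By (1), $K_\cA^\perp$ consists of odd functions. The scores $\dot\ell_\al$ and $\dot\ell_\sigma$ are even, while $\dot\ell_\be$ and $s$ are odd. This gives the first assertion.

Now let $\al=1$. For an odd $h\in L^2_0$, write $r_h=iR$ and $G(u):=R(u)e^{-u}$ for $u>0$. By Plancherel's theorem, $G$ ranges over the real Sobolev space $H_0^1(0,\infty)$, and
\[
\|h\|^2=\pi\int(1+x^2)(hf)^2dx=\int_0^\infty(G^2+G'^2)\,du=\int_0^\infty(G+G')^2du=\tfrac12E[R'(W/2)^2].
\]
The map $G\mapsto G+G'$ is onto $L^2(0,\infty)$, its inverse being convolution with $e^{-u}$. Hence $h\mapsto R'(W/2)/\sqrt2$ is an isometry from the odd functions onto the square-integrable functions of $W$.

The relation $R(2u)=2R(u)$ is equivalent to $R'(2u)=R'(u)$ almost everywhere. Thus $K_\cA^\perp$ corresponds to the functions of $T$. For $h=s$ we have $R'=1$. For $h=\dot\ell_\be$ we have $r_h=\p_\be\log\vp$, so $R'(u)=-\frac2\pi(1+\log u)$. Therefore
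\[
\mathcal I_{\be\be}=\frac2{\pi^2}\Var(\log W)=\frac13,\qquad(\mathcal J_\cA)_{\be\be}=\frac2{\pi^2}E[\Var(\log W\mid T)],
\]
which is the identity in \eqref{loss}. For positivity, put $\omega:=2\pi/\log2$, so that $e^{2\pi ilT}=W^{il\omega}$ for integers $l$. Then
\begin{equation}\label{cl}
\xi_l:=E[(\log W-E\log W)e^{2\pi ilT}]=\Gamma'(1+il\omega)-\Gamma'(1)\Gamma(1+il\omega).
\end{equation}
We have $\xi_1\ne0$, because the imaginary part of $(\Gamma'/\Gamma)(1+i\omega)$ is $\sum_{j\ge1}\omega/(j^2+\omega^2)>0$.

\medskip
(3) If $h\perp K_{\cA'}$, then also $R(3u)=3R(u)$. The continuous function $R(u)/u$ on $(0,\infty)$ is thus invariant under the dense group generated by $2$ and $3$, so it is constant. Since $r_s(u)=iu$, the space $K_{\cA'}^\perp$ is spanned by $s$.
\end{proof}

\section{Numerical examples}\label{sec:num}

The following values come from closed formulas, without simulation.

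\subsection{Regression coefficient}

First take Cauchy noise and $\psi(x)=2x/(1+x^2)$. With $S_j=\ep_j-\ep_{j-1}$, we have
\[
E[\psi'(S_2)]=\tfrac29,\qquad E[\psi(S_2)^2]=\tfrac49,\qquad E[\psi(S_2)\psi(S_3)]=-\tfrac19.
\]
Suppose that the sample autocovariances of the design at lags one and two tend to zero. The covariance formula of \cite{KM24} for the CQMLE then gives $\frac{45}8V^{-1}$, an efficiency of $16/45$. The same loss on all pairs has efficiency $8/9$ by Lemma \ref{lem:AN}, and other losses approach $1$ by Theorem \ref{thm:sym}. At $\be=0$, the whole deficiency can thus be removed without giving up differences.

Next take the L\'evy law, $(\al,\be)=(1/2,1)$, which is covered by Remark \ref{rem:general}. After a change of location and scale, $f(x)\propto x^{-3/2}e^{-1/x}$ for $x>0$, and $y=1/x$ has the gamma distribution with shape $1/2$. We have $s=\frac32y-y^2$, and $h:=f''/f=y^4-5y^3+\frac{15}4y^2$ is orthogonal to $H_{a_S}$. The gamma moments give $I=21/8$, $(s,h)=-135/4$ and $\|h\|^2=51975/32$. Hence
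\[
\frac{J_S}I\le1-\frac{(s,h)^2}{I\|h\|^2}=\frac{395}{539}<0.733.
\]
Here every symmetrized estimating function loses more than a quarter of the information.

\subsection{Skewness parameter}

The density $d$ of $T$ has Fourier coefficients $\Gamma(1+il\omega)$. Since $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$, we have $|d-1|<10^{-4}$. The function $d(t)\,E[\log W-E\log W\mid T=t]$ has the Fourier coefficients \eqref{cl}. By Parseval's identity, the loss \eqref{loss} equals, up to a relative error of order $10^{-4}$,
\[
\frac{12}{\pi^2}\sum_{l\ge1}|\xi_l|^2\approx3.0\times10^{-10}.
\]
At the Cauchy law, moments of the symmetrized and centered residuals therefore cannot be fully efficient for $\be$, although the unavoidable loss is negligible in practice.

\end{document}
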